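\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\def\endpf{\hfill$\blacksquare$\medskip}
\newcommand{\pf}{\noindent{\bf Proof.-} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Repelling Curves and the Complexity of Minimum Cost Routes
in Dense Ad Hoc Networks with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
{\bf Abstract}
We study point to point routing in the continuum limit of an ad hoc network
with directional antennas and congestion independent costs. Silva, Altman,
Bernhard and Debbah showed that two straight segments and one curved arc
suffice for an optimal route when the curl $U$ of the cost vanishes on a single
attracting curve. They left the repelling case open. We count the horizontal
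and vertical segments of optimal routes when the costs are polynomial and $U$
has degree at most $d$. We prove that: (1) a single smooth repelling curve can
force $\Omega(d^2)$ turns on every optimal route, (2) for $d\ge2$, some optimal
route always has at most $73d^3$ segments, (3) when the zero set of $U$ is
unrestricted, $\Omega(d^2\log d)$ segments can be necessary, which exceeds the
number of coefficients by an unbounded factor, and (4) the best staircase with
$k\ge d$ segments has a worst case excess cost of exact order
$(d/k)^2\|U\|_{L^1}$. The gap between (2) and (3) remains open.
}

\bigskip

\section{Introduction}

When a wireless network has very many nodes, it is convenient to replace its
graph by a region of the plane, its routes by curves, and its link costs by
cost densities. One hopes that the optimal routes of the limit problem have a
short geometric description, whatever the number of nodes. This paper asks how
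short that description can be. We work with directional antennas, so that a
packet can only advance along two coordinate directions, and we measure the
size of the data by the degree of the cost densities.

{\bf Continuum routing paradigms:}
Continuum models go back to Beckmann \cite{Beckmann} in transportation, and
were brought to ad hoc networks by Jacquet \cite{Jacquet}. The model with two
directions is due to Dafermos \cite{Dafermos}. Silva, Altman, Bernhard and
Debbah \cite{SABD} applied it to directional antennas, and studied its minimum
cost paths by Miele's method \cite{Miele}, which relies on Green's Theorem and
on the curl $U$ of the cost. If $U$ has one sign, the optimal path turns at
most once. If $U$ changes sign across an attracting curve, the path joins the
curve, follows it and leaves it. For a repelling curve, \cite{SABD} gives the
best path among those that stay on one side, which again turns at most once,
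and observes that the argument does not cover paths that cross.

{\bf Optimal control paradigms:}
With cost read as time, the problem is a time-optimal problem for a planar
system with one input. For analytic systems of this kind, Sussmann
\cite{Sussmann} proved that two points joined by an optimal trajectory are
joined by one with finitely many switchings; see also \cite{BP} and the account
in \cite{Agrachev}. This is the closest earlier result. It gives no bound in
terms of the degree of polynomial data, and we know of no earlier upper or
lower bound of that type for the present problem. Optimization over monotone
functions also occurs in economics \cite{NS,Toikka}, where a horizontal segment
is called a bunching interval.

{\bf Contribution and structure of the paper:}
Throughout, the costs are polynomial and congestion independent, and
$\deg U\le d$. Section~\ref{prelim} sets up the model. Our main result, in
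Section~\ref{repel}, is that the description by a bounded number of pieces in
\cite{SABD} has no counterpart in the repelling case. Even with one smooth
increasing zero curve, on which $\nabla U\neq0$, every optimal path may have to
turn $\Omega(d^2)$ times. In Section~\ref{upper} we make Sussmann's theorem
quantitative for this model: for $d\ge2$, some optimal path has at most $73d^3$
horizontal and vertical segments, whatever the coefficients and the rectangle.
One might expect the true order to be $d^2$, the order of the number of
coefficients. Section~\ref{example} refutes this with an example, whose zero
set is unrestricted, that needs $\Omega(d^2\log d)$ segments.
Section~\ref{approx} determines, up to constants, the worst case price of using
a staircase with a prescribed number of segments.

\section{Preliminaries}\label{prelim}

The letters $C$ and $c$ denote positive absolute constants, which may change
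from line to line; a subscript indicates a dependence. We write $a\asymp b$ for
$cb\le a\le Cb$. The Chebyshev polynomial of degree $n$ is $T_n$.

\subsection{The model}

A packet crosses a rectangle $R=[x_0,x_1]\times[y_0,y_1]$ from the origin
$(x_0,y_0)$ to the destination $(x_1,y_1)$. A {\bf valid path} is a continuous
curve between these points along which $x$ and $y$ are nondecreasing. We call
the $x$ direction horizontal, and ``above'' refers to larger $y$. The cost of a
path $\gamma$ is $\int_\gamma c_1\,dx+c_2\,dy$, where $c_1,c_2$ are polynomials
that are positive on $R$. Put
\[
U=\frac{\partial c_2}{\partial x}-\frac{\partial c_1}{\partial y}.
\]
If $A(\gamma)$ is the part of $R$ below $\gamma$, Green's Theorem gives
\begin{equation}\label{green}
\int_\gamma c_1\,dx+c_2\,dy=\text{constant}-\iint_{A(\gamma)}U\,dx\,dy .
\end{equation}
So the optimal paths depend only on $U$. Every polynomial $U$ occurs: take
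$c_1=1$, and for $c_2$ an $x$-primitive of $U$ plus a large constant. When
parametrized by $x+y$, the valid paths form a compact set for uniform
convergence, on which \eqref{green} is continuous. Optimal paths therefore
exist.

A {\bf leg} of a path is a maximal horizontal or vertical segment of positive
length contained in it. A {\bf turn} is a common endpoint of two legs.

\begin{proposition}\label{local}
Every point of an optimal path at which $U\neq0$ lies on a leg.
\end{proposition}

\pf This is the argument of \cite{SABD} for a constant sign. A short subpath
around the point is optimal between its endpoints, and $U$ has one sign in the
rectangle that they span. By \eqref{green}, the subpath runs along the sides of
that rectangle. \endpf

An optimal path thus consists of its legs and of pieces of the curve $\{U=0\}$
(the singular arcs of control theory). We define $N(d)$ as the least number
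such that every problem with $\deg U\le d$, on every rectangle, has an optimal
path with at most $N(d)$ legs.

\subsection{Attracting and repelling curves}

Suppose that $\ell=\{U=0\}\cap R$ is the graph of a smooth function with
positive derivative, that it joins the origin to the destination, and that
$\nabla U\ne0$ on $\ell$. We call $\ell$ {\bf attracting} if $U<0$ above it, and
{\bf repelling} if $U>0$ above it. These are Cases 1 and 2 of \cite{SABD},
where the axes are drawn differently.

Let $\mu$ be the measure $|U|\,dx\,dy$. In the repelling case, \eqref{green}
says that {\em an optimal path maximizes the $\mu$-measure of the region
between itself and $\ell$}.

\section{Minimum cost paths across a repelling curve}\label{repel}

\begin{theorem}\label{main}
For every sufficiently large $d$ there are a rectangle and positive polynomial
costs with $\deg U\le d$ such that the zero set of $U$ in the rectangle is a
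single repelling curve, and every optimal path has at least $cd^2$ turns.
\end{theorem}

\noindent{\bf Motivation.-}
We place lumps of $\mu$ on alternate sides of $\ell$, so that a path must keep
crossing $\ell$ to collect them. A polynomial of degree $d$ can single out
about $d$ values of the ratio $y/x$. We let $\ell$ sweep back and forth across
these values about $d$ times, which gives room for about $d^2$ lumps. A rapidly
increasing factor makes the mass far from $\ell$ negligible.

\subsection{A criterion that forces turns}

Let $\ell$ be repelling. For points $z,z'$ of $\ell$, let $\Delta^\pm(z,z')$ be
the part of the rectangle spanned by $z$ and $z'$ where $\pm U>0$. Let
$z_0,\dots,z_m$ be successive points of $\ell$, from the origin to the
destination. We call the arc of $\ell$ from $z_{i-1}$ to $z_i$ the {\em cell}
$i$, give it the sign $(-1)^i$, and write $\Delta_i$ for the region
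$\Delta^\pm(z_{i-1},z_i)$ with that sign. Let $R_i$ be the rectangle spanned by
$z_0$ and $z_{\min(i,m)}$.

\begin{proposition}\label{criterion}
Assume that
\begin{equation}\label{crit}
\mu(\Delta_i)>\mu\Big(R_{i+2}\setminus\bigcup_j\Delta_j\Big),
\qquad i=1,\dots,m.
\end{equation}
Then every optimal path has at least $m/3$ turns.
\end{proposition}

\pf Let $\gamma$ be optimal, and call a component of $\gamma\setminus\ell$ an
excursion. An excursion from $z$ to $z'$ on the side $\pm$ encloses a subset of
$\Delta^\pm(z,z')$. By optimality it encloses all of it, so it contains a turn.
The interior of each cell meets the arc of $\ell$ spanned by some excursion.
Otherwise $\gamma$ would follow $\ell$ along that cell, and enclosing
$\Delta_i$ would improve it.

We claim that an excursion cannot span a whole cell of the opposite sign.
Suppose that an excursion from $z$ to $z'$, say on the negative side, spans a
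positive cell, and let $i$ be the last such cell. Then $z'\in R_{i+2}$. Replace
the excursion by the path that encloses $\Delta^-(z,z_{i-1})$, $\Delta_i$ and
$\Delta^-(z_i,z')$. This gains $\mu(\Delta_i)$. For $j<i$ the set
$\Delta_j\cap\Delta^-(z,z')$ lies in $\Delta^-(z,z_{i-1})$, and for $j>i$ it
lies in $\Delta^-(z_i,z')$. Hence the region lost is contained in
$R_{i+2}\setminus\bigcup_j\Delta_j$, and \eqref{crit} contradicts optimality.

So no excursion spans two consecutive cells, and each meets the interior of at
most three. There are therefore at least $m/3$ excursions. \endpf

\subsection{Auxiliary polynomials}

We recall a classical result of Bernstein; see the survey \cite{Lubinsky}.

\begin{theorem}[Bernstein]\label{bern}
Let $\chi$ be a continuous function on $\R$ with compact support, and let
$\alpha,\eta>0$. There is a polynomial $q$ with
$|q(u)-\chi(u)|\le\eta e^{\alpha|u|}$ for all real $u$.
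\end{theorem}

If $\chi$ is even, we may replace $q$ by its even part. The next proposition
combines this theorem with standard kernels of Jackson type. In it, $L$ is a
positive integer and $\rho(t)=\min(|t|,|t-L|)$.

\begin{proposition}\label{tools}
\begin{enumerate}[i.]
\item Given $\alpha,\delta,\eps>0$, there is an integer $J$ with the following
property. For $L\ge J$ and $i\in\{0,\dots,L\}$, there is a polynomial $f$ in
$\cos(\pi s/L)$, of degree at most $J$, such that for $s\in[0,L]$,
\begin{gather*}
0\le f(s)\le J(1+|s-i|)^J,\\
f(s)\ge1\ \text{ if }|s-i|\le\delta/2,\qquad
f(s)\le\eps e^{\alpha|s-i|}\ \text{ if }|s-i|\ge\delta .
\end{gather*}
\item There is a polynomial $p$ of degree at most $CL$ such that $p\ge1$ on
$\R$ and $p\asymp1+\rho$ on $[-3L,3L]$.
\item Given an integer $M\ge1$ and $\eps>0$, there is a polynomial $\omega\ge0$
of degree at most $C_{M,\eps}L$ such that $\omega\le2$ for $|t|\le7L$,
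$\omega\ge1$ for $|t|\le1/2$, and $\omega\le\eps|t|^{-M}$ for $1\le|t|\le7L$.
\item Given $D\ge1$, there is a polynomial $\Theta\ge0$ of degree at most $C_DL$
such that $\Theta\ge1/4$ for $|t|\le2L$, $\Theta\le1$ for $|t|\le3L$, and
$\Theta\le(|t|/L)^{-DL}e^{|t|/6}$ for $|t|\ge3L$.
\end{enumerate}
\end{proposition}

\pf (i) Otherwise there is a sequence of counterexamples $(J,L,i)$ with
$J\to\infty$. By the symmetry $s\mapsto L-s$ we may assume $i\le L/2$. Along a
subsequence, either $i\to\infty$ or $i$ is constant.

Let $i\to\infty$ and put $\sigma=s-i$. By Theorem~\ref{bern}, fix a polynomial
$q$ with $q(\sigma)\ge2$ for $|\sigma|\le\delta/2$ and
$|q(\sigma)|\le\frac12\sqrt\eps\,e^{\alpha|\sigma|/2}$ for $|\sigma|\ge\delta$.
Set
\[
u=\frac{L}{\pi}\,\frac{\cos(\pi i/L)-\cos(\pi s/L)}{\sin(\pi i/L)} .
\]
Taylor's formula and $\sin(\pi i/L)\ge2i/L$ give $|u-\sigma|\le\sigma^2/i$.
Hence $|q(u)-q(\sigma)|$ is at most $1/i$ times a fixed polynomial in
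$|\sigma|$. So $f=q(u)^2$ has all the required properties far along the
sequence, a contradiction.

Let $i$ be constant. Fix an even polynomial $q(s^2)$ that obeys the same two
bounds for $s\ge0$, with $\sigma=s-i$. Set
$u=2L^2\pi^{-2}(1-\cos(\pi s/L))$. Then $|u-s^2|\le s^4/L^2$ and $L\to\infty$,
so $f=q(u)^2$ gives the same contradiction.

(ii) and (iii). For odd $l$ and $|z|\le1$ we have $|T_l(z)|=|\sin(l\arcsin z)|$,
whence
\begin{equation}\label{cheb}
|T_l(z)|\le\min(1,l|z|),\qquad
|T_l(z)|\ge\tfrac2\pi\,l|z|\quad\text{if }|z|\le1/l .
\end{equation}
For integers $M,\kappa\ge1$ take $l=8\kappa L+1$, and let $\mathcal K$ be the
multiple of $(T_l(t/8L)/t)^{2M}$ with integral $1$ over $[-8L,8L]$. It is a
nonnegative polynomial of degree $16M\kappa L$. By \eqref{cheb},
\[
\mathcal K(t)\le C_M\,\kappa\min(1,|\kappa t|^{-2M}),\qquad|t|\le8L .
\]
For (ii), take $M=2$, $\kappa=1$ and
$p(t)=1+\int_{-5L}^{5L}\rho(t')\mathcal K(t-t')\,dt'$. Then $p\ge1$. Since
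$\rho$ is $1$-Lipschitz, $|p-1-\rho|\le C$ on $[-3L,3L]$, and (ii) follows. For
(iii), take $\omega(t)=2\int_{-3/4}^{3/4}\mathcal K(t-t')\,dt'$ with $\kappa$
large in terms of $M$ and $\eps$.

(iv) Fix $0<\eta\le1$ with $64\eta^2\le\tau^{-D}e^{\tau/12}$ for all $\tau\ge3$.
Squaring a polynomial given by Theorem~\ref{bern}, we get a polynomial $q\ge0$
with $q\ge1/2$ on $[-2,2]$, $q\le1$ on $[-3,3]$, and
$q(\tau)\le\eta e^{|\tau|/48}$ for $|\tau|\ge3$. Let
\[
\Pi(v)=\sum_{j=L}^{2L}\binom{2L}{j}v^j(1-v)^{2L-j},
\qquad \Theta(t)=\Pi\big(q(t/L)\big)^2 .
\]
For $0\le v\le1$, $\Pi(v)$ is a binomial tail probability, and it is at least
$1/2$ if $v\ge1/2$. For all $v\ge0$ we have $|\Pi(v)|\le(4v(1+v))^L$. Thus
$\Theta(t)\le(64\eta^2)^Le^{|t|/12}$ for $|t|\ge3L$, which gives the last bound.
\endpf

\subsection{Lumps along a zigzag}

\begin{proposition}\label{model}
There is an absolute constant $C_0\ge1$ with the following property. For every
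$\eps>0$ there is an integer $J$ such that, for all large $L$, there exist a
smooth $g:\R\to[0,L]$ with $|g'|\le C_0$, and a function $Q(s,t)$, polynomial of
degree at most $J$ in $\cos(\pi s/L)$ and at most $JL$ in $t$, which satisfy
(a)--(c) below. Here $\delta=1/(4C_0)$ and, for $i\in\mathbb Z$,
\[
t_i=g(i)+3(-1)^i,\qquad B_i=\{(s,t):|s-i|\le\delta,\ |t-t_i|\le1\}.
\]
\begin{enumerate}[(a)]
\item $Q$ is the product of $t-g(s)$ and a smooth positive function on $\R^2$.
\item $|Q|\ge1$ on each box $\{|s-i|\le\delta/2,\ |t-t_i|\le1/2\}$.
\item $|Q|\le\eps\,e^{|t-g(s)|/3}$ outside $\bigcup_iB_i$.
\end{enumerate}
\end{proposition}

Note that the bound on $g'$ implies
\begin{equation}\label{side}
1\le(-1)^i\,(t-g(s))\le5\qquad\text{on }B_i .
\end{equation}

\pf {\em The zigzag.} With $p$ from Proposition~\ref{tools}(ii), put
$H(t)=2L^2\int_0^tp\big/\!\int_0^Lp$. Then $H(0)=0$, $H(L)=2L^2$, $H'>0$ on $\R$,
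and $H'\asymp1+\rho$ on $[-3L,3L]$. Define $g$ and $\Lambda$ by
\[
H(g(s))=L^2\big(1-\cos(\pi s/L)\big),\qquad\Lambda(s,t)=H(t)-H(g(s)).
\]
The function $g$ is smooth, even and $2L$-periodic, and it increases from $0$ to
$L$ on $[0,L]$. The function $\Lambda$ is a polynomial in $\cos(\pi s/L)$ and
$t$, and it has property (a). For $0<s<L$,
\[
H'(g)\,g'=\pi L\sin(\pi s/L)=\frac\pi L\sqrt{H(g)\,(2L^2-H(g))}.
\]
Since $H\,(2L^2-H)\asymp L^2\rho\,(1+\rho)$ on $[0,L]$, we get
$g'\asymp\sqrt{\rho(g)/(1+\rho(g))}$. So $g'$ is bounded. Integrating
$ds=dg/g'$, we find an absolute $C_0$ such that
\begin{equation}\label{lip}
|g'|\le C_0,\qquad|s-s'|\le C_0\big(1+|g(s)-g(s')|\big)
\quad\text{for }s,s'\in[0,L].
\end{equation}

{\em The lumps.} Take $f_0,\dots,f_L$ and an integer $J_1$ from
Proposition~\ref{tools}(i), with parameters $\alpha=1/(6C_0)$, $\delta$ and
$\eps$. Take $\omega$ from part (iii), with $M=J_1+3$ and a tolerance $\eps'$ to
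be chosen. Put $a_i=1+\rho(g(i))$ and
\[
Q_0(s,t)=\Lambda(s,t)\sum_{i=0}^La_i^{-1}f_i(s)\,\omega(t-t_i).
\]
Both $Q_0$ and the family of boxes are invariant under $s\mapsto-s$ and
$s\mapsto s+2L$. It is therefore enough to consider $s\in[0,L]$ and
$0\le i\le L$. By \eqref{side} and $H'\asymp1+\rho$, we have $|\Lambda|\ge ca_i$
on $B_i$. Hence $|Q_0|\ge c$ on the boxes in (b).

Now let $|t|\le3L$, and write $r=|t-g(s)|$ and $\tau_i=|t-t_i|$. From
$H'\asymp1+\rho$ and \eqref{lip},
\[
|\Lambda|\le Ca_i(1+r)^2(1+\tau_i),\qquad|s-i|\le C_0(4+r+\tau_i).
\]
Also by \eqref{lip}, a unit interval contains at most $C$ of $t_0,\dots,t_L$.
Suppose that $(s,t)$ lies in no $B_i$. The terms of $Q_0$ with $\tau_i\le1$ have
$|s-i|>\delta$, so together they contribute at most
\[
C\eps\,(1+r)^2e^{r/6}\le C\eps\,e^{r/3}.
\]
The other terms contribute at most
\[
C_{J_1}\eps'\,(1+r)^{J_1+2}\sum_{\tau_i>1}\tau_i^{J_1+1}\tau_i^{-J_1-3}
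\le C_{J_1}\eps'\,e^{r/3}.
\]
We choose $\eps'$, independently of $L$, so that this is at most $\eps e^{r/3}$.

{\em The far region.} The degree of $Q_0$ in $t$ is at most $DL$, with $D\ge1$
independent of $L$, and $|Q_0|\le C_{J_1}L^{J_1+3}$ for $|t|\le3L$. By
Chebyshev's bound on the growth of a polynomial outside an interval,
\[
|Q_0|\le C_{J_1}L^{J_1+3}\Big(\frac{2|t|}{3L}\Big)^{DL},\qquad|t|\ge3L .
\]
Take $\Theta$ from Proposition~\ref{tools}(iv). For $|t|\ge3L$ we have
$r\ge|t|/2$, so for large $L$,
\[
\Theta|Q_0|\le C_{J_1}L^{J_1+3}(2/3)^{DL}e^{|t|/6}\le\eps\,e^{r/3}.
\]
Finally choose $\eta>0$ with $\eta|\Lambda|\le\eps e^{r/3}$ on $\R^2$, and put
$Q=\Theta Q_0+\eta\Lambda$. This function satisfies (a). It satisfies (b) with
$c$ in place of $1$, and (c) with $C\eps$ in place of $\eps$. Its degrees are
at most $J$ and $JL$ for some $J$ independent of $L$. It remains to multiply
$Q$ by $1/c$ and to rename $\eps$. \endpf

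\subsection{Construction of the costs}

\noindent{\bf Proof of Theorem~\ref{main}.-}
We shall choose an absolute constant $K\ge2$, and then an absolute $\eps>0$. Let
$J$, $g$ and $Q$ be given by Proposition~\ref{model}, with $J$ enlarged so that
$J\ge K$, and with $L\ge4J$ large. The constants in the estimates below do not
depend on $\eps$, $J$ or $L$.

{\em The polynomial.} Put $n=JL$ and $\lambda_j=e^{jK/J}$. For $x,y>0$ define
\[
s=\frac{2L}\pi\sum_{j=1}^L\arctan\frac x{\lambda_j},\qquad
t=2n\,\frac{y-x}{y+x},\qquad E(x)=\prod_{j=1}^L(x^2+\lambda_j^2).
\]
Since $\cos(\pi s/L)=\mathrm{Re}\prod_j(\lambda_j+\mathrm ix)^2/E(x)$, the
function
\begin{equation}\label{defU}
U(x,y)=(xy)^n\,(x+y)^n\,E(x)^J\,Q(s,t)
\end{equation}
is a polynomial of degree at most $5JL$.

{\em Its zero set.} Use the coordinates $X=n\log x$ and $Y=n\log y$. Then
$t=2n\tanh\frac{Y-X}{2n}$, and for $0\le X\le KL^2$,
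\begin{equation}\label{speed}
\frac{ds}{dX}=\frac1{\pi J}\sum_{j=1}^L
\operatorname{sech}\Big(\frac Xn-\frac{jK}J\Big)\asymp\frac1K .
\end{equation}
Indeed the points $jK/J$ have spacing $K/J\le1$, and $X/n$ lies in the interval
$[0,LK/J]$, whose length is at least $4$. The constants implied in
\eqref{speed} do not depend on $K$. By (a), $U$ vanishes in the positive
quadrant exactly on the curve
\[
\ell:\quad Y=\Upsilon(X):=X+2n\operatorname{artanh}\frac{g(s)}{2n}.
\]
It is positive above $\ell$ and negative below, and $\partial U/\partial y>0$ on
$\ell$. The derivative of $2n\operatorname{artanh}(t/2n)$ lies in $[1,4/3]$ for
$|t|\le n$. By \eqref{speed}, we can fix $K$ so large that on $[0,KL^2]$ we have
$1/2\le\Upsilon'\le3/2$, and $X$ increases by at least $14$ when $s$ increases
by $1/4$. From now on $K$ is absorbed in the constants.

{\em The cells.} As $X$ runs over $[0,KL^2]$, $s$ covers an interval of length
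$\asymp L^2$. Choose an even integer $i_0$ and $m\ge cL^2$ such that this
interval contains the numbers $i_0+i+\frac12$ for $0\le i\le m$. Let $z_i$ be
the point of $\ell$ with $s=i_0+i+\frac12$, and let $(X_i,Y_i)$ be its
coordinates. Let $R$ be spanned by $z_0$ and $z_m$. Then $\ell\cap R$ is a
repelling curve, and the cells have diameter at most $C$ in the coordinates
$(X,Y)$.

View the boxes as subsets of the $(X,Y)$ plane. On $B_{i_0+i}$, \eqref{side}
gives $0<(-1)^i(Y-\Upsilon(X))<7$, while $\Upsilon(X)$ lies between $Y_{i-1}+7$
and $Y_i-7$. Hence $B_{i_0+i}\subset\Delta_i$ for $1\le i\le m$. No other box
meets $R$.

{\em The masses.} We have $d\mu=|Q|\,e^{\phi}\,dX\,dY$, where
$e^\phi=n^{-2}(xy)^{n+1}(x+y)^nE(x)^J$. Differentiation gives
\[
1\le\partial\phi/\partial X\le5,\qquad1\le\partial\phi/\partial Y\le5 .
\]
The boxes in (b) that lie in $R$ have area at least $c$ in the $(X,Y)$ plane,
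so
\begin{equation}\label{big}
\mu(\Delta_i)\ge c\,e^{\phi(z_i)} .
\end{equation}
At a point of $R_j$, $j\le m$, put $\xi=X_j-X\ge0$ and $\zeta=Y_j-Y\ge0$. Then
$\phi\le\phi(z_j)-\xi-\zeta$. Since $\tanh$ is $1$-Lipschitz,
\[
|t-g(s)|\le|Y-\Upsilon(X)|\le\tfrac32(\xi+\zeta).
\]
Property (c) now yields
\begin{equation}\label{small}
\mu\Big(R_j\setminus\bigcup_i\Delta_i\Big)\le
\eps\,e^{\phi(z_j)}\int_0^\infty\!\!\int_0^\infty e^{-(\xi+\zeta)/2}\,d\xi\,d\zeta
=4\eps\,e^{\phi(z_j)} .
\end{equation}
For $j=\min(i+2,m)$ we have $\phi(z_j)\le\phi(z_i)+C$. So \eqref{big} and
\eqref{small} imply \eqref{crit} once $\eps$ is a small absolute constant. This
choice makes $J$ absolute too. By Proposition~\ref{criterion}, every optimal
path has at least $cL^2$ turns. Take $L=\lfloor d/(5J)\rfloor$. \endpf

\noindent{\bf Discussion.-}
The example meets the smoothness and nondegeneracy assumptions of \cite{SABD}.
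Changing $U$ into $-U$ makes $\ell$ attracting, and the optimal path becomes
$\ell$ itself, with no turn. We have made no attempt to estimate the constant
in Theorem~\ref{main}.

\section{A bound on the number of legs}\label{upper}

We now allow an arbitrary zero set.

\begin{theorem}\label{cubic}
For $d\ge2$ we have $N(d)\le73d^3$.
\end{theorem}

We shall represent the horizontal legs as an increasing sequence of points on
an algebraic surface, at each of which the surface slopes in the opposite
direction. The first order conditions below are the usual bunching conditions
(see {\it e.g.} \cite{NS}). We prove them together with a second order
condition, without assuming that the legs are finite in number.

\subsection{Optimality conditions on a leg}

\begin{proposition}\label{legs}
Let $[a,b]\times\{y\}$, with $y_0<y<y_1$, be a leg of an optimal path $\gamma$.
Then
\[
\int_a^bU(x,y)\,dx=0,\qquad U(a,y)\ge0\ge U(b,y),\qquad
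\int_a^bU_y(x,y)\,dx\le0 .
\]
\end{proposition}

\pf For $y'>y$, let $\beta(y')$ be the least abscissa of $\gamma$ at height
$y'$. As the leg is maximal, $\beta(y')\downarrow b$ when $y'\downarrow y$. For
$\xi\in[a,b]$, consider the path that leaves the leg at $\xi$, rises by $\eps$
and rejoins $\gamma$ horizontally. By \eqref{green},
\begin{equation}\label{raise}
\int_y^{y+\eps}\!\int_\xi^{\beta(y')}U(x,y')\,dx\,dy'\le0 .
\end{equation}
Dividing by $\eps$ and letting $\eps\to0$ gives $\int_\xi^bU(x,y)\,dx\le0$.
Lowering the initial part of the leg gives $\int_a^\xi U(x,y)\,dx\ge0$ in the
same way. The first two assertions follow.

The line integral of $U\,dx$ along $\gamma$ from $(b,y)$ to $(\beta(y'),y')$ is
zero. Indeed each horizontal leg in between contributes zero by the first
assertion, $dx=0$ on vertical legs, and $U=0$ elsewhere by
Proposition~\ref{local}. Since $U$ is Lipschitz on $R$,
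\[
\int_b^{\beta(y')}U(x,y')\,dx=O\big((y'-y)(\beta(y')-b)\big)=o(y'-y).
\]
So \eqref{raise} with $\xi=a$ reads
$\frac12\eps^2\int_a^bU_y(x,y)\,dx+o(\eps^2)\le0$. \endpf

\subsection{Increasing sequences on an algebraic surface}

We use B\'ezout's inequality \cite{BCR}: three polynomial equations in $\R^3$,
of degrees $d_1,d_2,d_3$, have at most $d_1d_2d_3$ solutions with nonzero
Jacobian.

\begin{proposition}\label{chain}
Let $\Phi(u,v,w)$ be a polynomial of degree at most $d$. Let $P_1,\dots,P_m$ be
zeros of $\Phi$, strictly increasing in each coordinate. Assume that each
$\nabla\Phi(P_k)$ is nonzero and has nonpositive components. Then
$m\le36d^3$.
\end{proposition}

\pf Add a small positive multiple of $(1,1,1)$ to each basis vector. In the new
coordinates the sequence is still increasing, and the three partial derivatives
of $\Phi$ are negative at each $P_k$. Take $\varrho>\max_k|P_k|$ and put
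\[
\Psi=(u^2+v^2+w^2-\varrho^2)\,\Phi_u\Phi_v\Phi_w .
\]
By Sard's theorem, choose a regular value $\eta\in(0,\min_k\Psi(P_k))$ of $\Psi$
on the smooth surface $\{\Phi=0,\ \nabla\Phi\ne0\}$. Let $Z$ be the union of the
components of $\{\Phi=0,\ \Psi\ge\eta\}$ that contain some $P_k$. No factor of
$\Psi$ vanishes on $Z$, so all four are negative there. Thus $Z$ is a compact
smooth surface with boundary, and $\Phi_u,\Phi_v,\Phi_w<0$ on it.

Almost every linear function has only nondegenerate critical points on the
curve $\partial Z$. After another small linear change of coordinates, which
preserves the order of the $P_k$ and the signs of the derivatives on $Z$, this
holds for $u$ and $w$. Let $\mathcal E$ be the set of their critical points on
$\partial Z$. Those of $w$ are solutions with nonzero Jacobian of
\[
\Phi=0,\qquad\Psi=\eta,\qquad\det(\nabla\Phi,\nabla\Psi,\nabla w)=0,
\]
and similarly for $u$. Hence $|\mathcal E|\le2d(3d-1)(4d-3)\le24d^3$.

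As $\Phi_v\ne0$, the functions $(u,w)$ are local coordinates on $Z$. Each
component of a level set of $w$ in $Z$ is therefore a point, or an arc along
which $u$ is strictly monotone. Remove the components that meet $\mathcal E$.
Every other component ends transversally on $\partial Z$, so it varies
continuously with $w$. What remains of $Z$ is thus a disjoint union of strips
\[
\{(u,V(u,w),w):\ w_-<w<w_+,\ \ u_-(w)\le u\le u_+(w)\},
\]
each of which ends on removed components at $w_-$ and $w_+$. The functions
$u_\pm$ are monotone, because a strip contains no point of $\mathcal E$. A
removed component that contains $j\ge1$ points of $\mathcal E$ is an end of at
most $j+2\le3j$ strips: there is at most one on each side, and each tangency
with $\partial Z$ adds at most one. So there are at most
$3|\mathcal E|/2\le36d^3$ strips. Moving the $P_k$ slightly in $Z$, we may
assume that each lies in a strip.

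Suppose that one strip contains two of them, $(u,v,w)$ and $(u',v',w')$, in this
order. For $w\le\tau\le w'$ put $\tilde u(\tau)=\max(u,u_-(\tau))$. This
function is nondecreasing (it is constant if $u_-$ decreases), it starts at
$u$, and $\tilde u(w')\le u'$. Also $\tilde u\le u_+$, because $u_+$ is monotone
and is at least $u$ at both $w$ and $w'$. Following $\tilde u$, and then the
level $w'$, we join the two points inside the strip by a path on which the
first and third coordinates never decrease. But $V_u=-\Phi_u/\Phi_v<0$ and
$V_w=-\Phi_w/\Phi_v<0$. Hence $v'<v$, a contradiction. \endpf

\noindent{\bf Proof of Theorem~\ref{cubic}.-}
The case $U\equiv0$ is trivial. The average
\[
\Phi(a,b,y)=\frac1{b-a}\int_a^bU(x,y)\,dx
\]
is a polynomial of degree at most $d$. At a zero with $a<b$,
\[
(b-a)\nabla\Phi=\Big(-U(a,y),\ U(b,y),\ \int_a^bU_y(x,y)\,dx\Big).
\]
For fixed $a<b$ and $y$, the equations $\Phi=0$, $\nabla\Phi=0$ impose four
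linear conditions on $U$, which are independent already on polynomials of
degree two. As $(a,b,y)$ has only three coordinates, for almost every $U$ these
equations have no solution with $a<b$. Call $U$ generic if this holds, and also
holds with the roles of $x$ and $y$ exchanged.

Let $U$ be generic. The triples $(a,b,y)$ of the successive horizontal legs of a
valid path increase strictly in each coordinate. By Propositions~\ref{legs}
and~\ref{chain}, an optimal path has at most $36d^3$ horizontal legs that are
not on a side of $R$. The same holds for vertical legs. So it has at most
$72d^3+4$ legs.

For arbitrary $U\not\equiv0$, take generic $U_\nu\to U$ with optimal paths
$\gamma_\nu$, parametrized by $x+y$. Along a subsequence, $\gamma_\nu$ converges
uniformly to a path $\gamma$ that is optimal for $U$, and the parameter
intervals of its legs converge. On each of the at most $72d^3+4$ limit
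intervals, $\gamma$ is horizontal or vertical. Outside them $U=0$ on $\gamma$,
by Proposition~\ref{local} applied to $\gamma_\nu$. Any further leg of $\gamma$
therefore lies on a line contained in $\{U=0\}$. There are at most $d$ such
lines, and each carries at most one leg. Finally $72d^3+4+d\le73d^3$. \endpf

\section{An example with more legs than coefficients}\label{example}

\begin{theorem}\label{log}
Let $k\ge2$ and $n=2^k-1$. There are positive polynomial costs on $[-1,1]^2$,
with $\deg U\le2n-1$, for which every optimal path has at least
$n\big((k-2)2^{k-1}+1\big)$ legs. Consequently $N(d)\ge cd^2\log d$ for all
large $d$.
\end{theorem}

We borrow the scheme that Christopher and Lloyd \cite{CL} used to produce limit
cycles: duplicate a configuration by a quadratic substitution, and create new
features at the fold. Here the features are self-crossings of a plane curve,
and we must keep all of them on its lower envelope.

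Let $F$ be a real polynomial of odd degree $n$, and $G$ one of degree $n+1$ with
positive leading coefficient. Put
\[
e(\xi)=\min\{G(t):F(t)=\xi\},
\]
so that $e(\xi)\to\infty$ as $|\xi|\to\infty$. Call $\xi$ a {\bf switch} if the
minimum is attained at exactly two points, $F'\neq0$ at both, and $G'/F'$ takes
different values at them. A switch is a transversal crossing of two arcs of the
curve $(F,G)$, and all other points of the curve over $\xi$ are strictly
higher. It therefore persists, slightly displaced, under any change of $F$ that
is small in $C^1$ on the compact set $\{G\le e(\xi)+1\}$.

\begin{proposition}\label{double}
For $k\ge1$ and $n=2^k-1$ there is such a pair $(F,G)$ with at least
$(k-2)2^{k-1}+1$ switches.
\end{proposition}

\pf For $k=1$ take $(t,t^2)$. It suffices to pass from a pair with $\deg F=n$
and $M$ switches to a pair with $\deg F=2n+1$ and $2M+n$ switches. We take
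\[
\tilde F(t)=F\big(K(t^2-1)\big)+S\,t\prod_{i=1}^n(t^2-\eta^2i^2),\qquad
\tilde G(t)=G\big(K(t^2-1)\big),
\]
choosing first $S$ large, then $K$ large, then $\eta>0$ small. For the moment
let $\eta=0$.

Choose $S$ so that $e(\xi\pm2S)>e(\xi)$ for each of the $M$ switches $\xi$, and
so that the $2M$ numbers $\xi\pm S$ are distinct. These numbers are then
switches of the union of the two curves $(F\pm S,G)$. On the half-lines
$\pm t>0$, with parameter $q=K(t^2-1)$, the new curve is
\[
\big(F(q)\pm S(1+q/K)^{n+1/2},\ G(q)\big).
\]
By persistence, it has $2M$ switches near the numbers $\xi\pm S$ when $K$ is
large.

Next, for large $K$, the point $t=0$ is the unique minimizer of $\tilde G$ on
$\{\tilde F=F(-K)\}$. Indeed $\tilde G(t)\le\tilde G(0)$ forces $u:=t^2\le3$. If
$a$ is the leading coefficient of $F$, then uniformly for $0<u\le3$,
\[
\frac{F(K(u-1))-F(-K)}{K^n\,u}\longrightarrow a\,\frac{(u-1)^n+1}{u}
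\qquad(K\to\infty).
\]
The limit is bounded away from zero because $n$ is odd, while
$|St^{2n+1}|\le3^nSu$. So $\tilde F(t)\ne F(-K)$ for $0<u\le3$. We fix $K$ so
large that, in addition, $F'(-K)G'(-K)\ne0$ and $F(-K)$ differs from the $2M$
switches already found.

Now let $\eta>0$ be small. Those $2M$ switches persist. For $1\le i\le n$, the
two points $t=\pm\eta i$ have the same image under $(\tilde F,\tilde G)$. The
values $\xi_i=\tilde F(\eta i)$ are distinct and close to $F(-K)$. Since
$\tilde F''(0)=2KF'(-K)$, we have $\tilde F''\ne0$ on a neighborhood of $0$
independent of $\eta$. There $\tilde F=\xi_i$ has only the solutions
$\pm\eta i$, and both are simple. By the previous paragraph and compactness, the
solutions outside this neighborhood have larger $\tilde G$. Finally, at
$t=\eta i$,
\[
\tilde G'(-t)=-\tilde G'(t)\ne0,\qquad\tilde F'(-t)\ne-\tilde F'(t),
\]
because $\eta i$ is a simple root of the odd part of $\tilde F$. The two slopes
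differ, so $\xi_1,\dots,\xi_n$ are new switches. \endpf

\noindent{\bf Proof of Theorem~\ref{log}.-}
Take the pair of Proposition~\ref{double} and $M=(k-2)2^{k-1}+1$ of its
switches. Let $A$ exceed their absolute values. There are $nM$ points
$x_*\in(-1,1)$ at which $AT_n(x_*)$ is one of these switches, and
$T_n'(x_*)\ne0$ at each. For each $x_*$, choose $t_*$ strictly between the two
minimizers, with $F'(t_*)\ne0$ and $F(t_*)\ne AT_n(x_*)$. Surround the points
$x_*$ by small disjoint closed intervals $I$ on which $AT_n(x)\ne F(t_*)$. By
transversality, the minimizer of $G$ on $\{F=AT_n(x)\}$ is less than $t_*$ at
one end of $I$ and greater than $t_*$ at the other. Put
\[
W(x,t)=G(t)+\lambda\big(F(t)-AT_n(x)\big)^2,\qquad w(x)=\min_tW(x,t).
\]
As $\lambda\to\infty$, the minimizers of $W(x,\cdot)$ approach the constrained
minimizers of $G$. Fix $\lambda$ so large that, for each $I$, they lie strictly
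on opposite sides of $t_*$ at the two ends, and $W_t(x,t_*)\ne0$ on $I$. Note
that $W\to\infty$ as $|t|\to\infty$, uniformly in $x$. By continuity there are
$\theta>0$ and subintervals $I_-,I_+$ of each $I$, of positive length, such that
\begin{equation}\label{gap}
W(x,t)\ge w(x)+\theta\quad\text{if }x\in I_-,\ t\ge t_*,
\quad\text{or if }x\in I_+,\ t\le t_* .
\end{equation}

Take $c_2=1$ and $c_1=W(x,(y-x)/\eps)$, plus a constant that makes $c_1$
positive. Then $U=-\eps^{-1}W_t(x,(y-x)/\eps)$ has degree at most $2n-1$. Up to
a constant, the cost of the path $y=x+\eps t(x)$ is $\int_{-1}^1W(x,t(x))\,dx$.
Any smooth $t(x)$ with $t(\pm1)=0$ gives a valid path for small $\eps$, and such
functions bring this integral arbitrarily close to $\int w$. Therefore
$\int(W(x,t(x))-w(x))\,dx\to0$ as $\eps\to0$, uniformly over optimal paths.

By \eqref{gap}, for small $\eps$ every optimal path passes below the line
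$y=x+\eps t_*$ somewhere over $I_-$, and above it somewhere over $I_+$. So it
meets this line over $I$, at a point where $U\ne0$. That point lies on a leg by
Proposition~\ref{local}. For small $\eps$, the points obtained from different
intervals differ in both coordinates, so they lie on $nM$ different legs. The
last assertion follows because $N$ is nondecreasing. \endpf

\section{Routes with a limited number of legs}\label{approx}

The preceding lower bounds concern exact optimality. For a fixed relative
accuracy, a number of legs linear in $d$ is enough. A {\bf $k$-staircase} is a
valid path that is the union of at most $k$ legs, where $k\ge2$. Its
{\bf excess} is its cost minus the optimal cost. We write
$\|U\|_1=\iint_R|U|$.

\begin{theorem}\label{budget}
Let $d\ge1$.
\begin{enumerate}[i.]
\item If $\deg U\le d$, some $k$-staircase has excess at most
$C(d/k)^2\|U\|_1$.
\item There are costs with $U\not\equiv0$ and $\deg U\le d$ such that, for all
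$k\ge d$, every $k$-staircase has excess at least $c(d/k)^2\|U\|_1$.
\end{enumerate}
\end{theorem}

\pf (i) No excess is larger than $\|U\|_1$, so assume $k\ge d$. Rescale $R$ to
$[-1,1]^2$ and put $x=-\cos\theta$, $y=-\cos\psi$. This replaces $U$ in
\eqref{green} by $V=U\sin\theta\sin\psi$ on $[0,\pi]^2$, with the same $L^1$
norm. The function $V$ is a trigonometric polynomial of degree at most $d+1$ in
each variable. By the Bernstein--Zygmund inequality \cite[Chapter~4]{DL}, each
differentiation multiplies its $L^1$ norm over the torus by at most $d+1$.
Divide $[0,\pi]^2$ into $d^2$ equal squares $S$. The fundamental theorem of
calculus, used in each variable, gives for smooth $f$
\[
\sup_S|f|\le C\iint_S\big(d^2|f|+d|f_\theta|+d|f_\psi|+|f_{\theta\psi}|\big).
\]
Applying this to $V_\theta$ and $V_\psi$, we get
$\sum_S\sup_S|\nabla V|\le Cd^3\|U\|_1$.

Cut an optimal path into $\lfloor k/2\rfloor$ pieces, on each of which
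$\theta+\psi$ increases by $h=2\pi/\lfloor k/2\rfloor$. Let $B$ be the rectangle
spanned by a piece. If $V$ has no zero in $B$, the piece already consists of at
most two horizontal or vertical segments. Otherwise $|V|\le h\sup_B|\nabla V|$
on $B$, and replacing the piece by two sides of $B$ costs at most
$h^3\sup_B|\nabla V|$. Each square $S$ meets at most $C/(dh)$ of these
rectangles. The total excess is thus at most $Ch^2d^2\|U\|_1$.

(ii) Let $l$ be the largest odd integer with $4l-3\le d$. On $[0,1]^2$ take
$U=u\,(T_l(u)/(lu))^4$, where $u=x-y$. By \eqref{cheb}, $\|U\|_1\le C/d^2$, and
$|U|\ge c|u|$ for $|u|\le1/d$. The diagonal is optimal, and the excess of a path
is the integral of $|U|$ between it and the diagonal. Along a $k$-staircase,
$u$ is a function of $x+y\in[0,2]$ with at most $k$ pieces of slope $\pm1$.
Hence $|u|\ge1/(2k)$ on a set of measure at least $1$, and the excess is at
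least $c/k^2$. \endpf

\section{Conclusions}

The two sign patterns considered in \cite{SABD} behave very differently. An
attracting curve requires at most two legs in any degree, whereas a repelling
curve can force $\Omega(d^2)$ turns. For general polynomial costs we proved,
for large $d$,
\[
c\,d^2\log d\le N(d)\le73\,d^3 .
\]
We have not determined the order of $N(d)$. Nor do we know whether $O(d^2)$
turns always suffice for a single repelling curve; Theorem~\ref{cubic} is our
only upper bound in that case. Finally, Theorem~\ref{budget} shows that
$O(d/\sqrt\eps)$ legs always reach an excess of at most $\eps\|U\|_1$, for
$0<\eps\le1$. The superlinear counts therefore arise only when very high
accuracy is required.

\end{document}
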